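\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.4in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\Paths}{\mathcal{C}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Py}{\mathscr{P}_y^T}
\newcommand{\Qy}{\mathscr{Q}_y^n}
\newcommand{\QZ}{\mathscr{Q}_Z^n}
\newcommand{\QU}{\mathscr{Q}_U^n}

\title{Asymptotic equivalence of small variance diffusions and their Euler scheme: a proof without time changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Mariucci's theorem that a scalar diffusion with unknown Lipschitz drift and small, non-constant diffusion coefficient is asymptotically equivalent, in Le Cam's sense, to its Euler scheme. We apply the Lamperti transform to the diffusion and a Riemann sum version of it to the scheme. A Taylor expansion and one use of Girsanov's formula then finish the proof. With noise level $\varepsilon$ and $n$ steps, the bound on the Le Cam distance improves from $O((n\varepsilon)^{-1}+(n^{-1}+\varepsilon)^{1/4})$ to $O((n\varepsilon)^{-1}+\varepsilon)$, and it holds for continuous and discrete observation under the same hypotheses.
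\end{abstract}

\section{Introduction}

A diffusion with small variance describes a dynamical system subject to weak noise \cite{FW}. When it is sampled at discrete times its likelihood is rarely explicit, and estimators are usually built from Gaussian approximations of the transitions, such as the Euler scheme (see \cite{G90,SU}). It is natural to ask whether this substitution changes the statistical problem.

Fix $0<T<\infty$ and $w\in\R$, and let $(y_t)$ solve
\begin{equation}\label{eq:y}
dy_t=f(y_t)\,dt+\varepsilon\sigma(y_t)\,dW_t,\qquad t\in[0,T],\qquad y_0=w,
\end{equation}
where $W$ is a standard Brownian motion for a filtration $(\A_t)$. The drift $f$ is the unknown parameter, while $\varepsilon\in(0,1)$ and $\sigma$ are known. Our standing assumption is:

\medskip
\noindent(H1) For some positive constants $\sigma_0,\sigma_1,M$, the function $\sigma$ is $M$-Lipschitz on $\R$ and $\sigma_0^2\le\sigma^2\le\sigma_1^2$.

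\medskip
\noindent To treat noise levels that do not tend to zero, and only for that, we add:

\medskip
\noindent(H2) The function $\sigma$ is differentiable and $\sigma'$ is $M$-Lipschitz.

\medskip
\noindent Put $h=T/n$ and $t_i=ih$. The Euler scheme of \eqref{eq:y} is
\begin{equation}\label{eq:Z}
Z_0=w,\qquad Z_{i+1}=Z_i+hf(Z_i)+\varepsilon\sqrt h\,\sigma(Z_i)\xi_{i+1},\qquad 0\le i<n,
\end{equation}
where $\xi_1,\dots,\xi_n$ are i.i.d.\ $\mathcal N(0,1)$.

We compare \eqref{eq:y} and \eqref{eq:Z} in Le Cam's $\Delta$-distance \cite{LC,LCY}. When this distance tends to zero, the two models have the same asymptotic risks for uniformly bounded losses. Global nonparametric results of this kind go back to Brown and Low \cite{BL} and Nussbaum \cite{N96}. The present problem was solved by Milstein and Nussbaum \cite{MN} for constant $\sigma$, and by Genon-Catalot and Lar\'edo \cite{GL} for non-constant $\sigma$, bounded drift and $\varepsilon=1$. The main theorem of Mariucci \cite{M} gives the equivalence under (H1) when $\varepsilon\to0$ and $n\varepsilon\to\infty$. Our purpose is to prove this theorem more simply.

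The obstacle is that the diffusion and the continuous-time Euler scheme have different quadratic variations, so Girsanov's formula cannot compare them. In \cite{GL,M} each process is run on its own random clock, which makes the noise additive but leaves two experiments ending at different stopping times. We keep the clock and transform the observations into
\begin{equation}\label{eq:idea}
X_t=\int_w^{y_t}\frac{du}{\sigma(u)}
\qquad\text{and}\qquad
U_i=\sum_{j=0}^{i-1}\frac{Z_{j+1}-Z_j}{\sigma(Z_j)}.
\end{equation}
The first is the classical Lamperti transform. The second is its Riemann sum along the scheme. Both transformations are invertible, and both produce \emph{exactly} additive Gaussian noise of level $\varepsilon$. The drift of $U$ depends on the whole past, which is harmless for Girsanov's formula. Since the error of a Riemann sum is controlled by the sum of the squared increments, the two drifts differ by $O(h+\varepsilon^2)$. Dividing by the noise level gives a distance $O(h/\varepsilon+\varepsilon)$.

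Section 2 reviews the closest earlier work. Section 3 states and discusses the results, and Section 4 proves them. The Appendix recalls the definition of the $\Delta$-distance.

\section{Existing literature}

We describe the three papers closest to this one and what we take from each.

\begin{itemize}
\item \emph{Diffusion approximation for nonparametric autoregression}, \cite{MN}. For $\sigma\equiv1$ and Lipschitz drifts, Milstein and Nussbaum bound the distance between the diffusion and its Euler scheme by $O((n\varepsilon)^{-1}+n^{-1/2})$, and show that the grid values are asymptotically sufficient. The method is to freeze the drift between grid points and compare likelihoods. Dalalyan and Rei\ss\ \cite{DR} obtain the analogous result for ergodic diffusions. Proposition \ref{prop:freeze} below is this argument, with a frozen drift that may depend on all earlier grid values.

\item \emph{Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments}, \cite{GL}. Genon-Catalot and Lar\'edo take $\varepsilon=1$, drifts with $f$ and $f'$ uniformly bounded, and $\sigma\in C^2$ satisfying (H1) with $\sigma''$ bounded. They introduce the time change method and prove equivalence when $h\to0$ and $nh^2\to0$, which allows $T\to\infty$. The randomization by Brownian bridges that we use appears in their Lemma 5.1. They also observe that the Lamperti transform yields the asymptotic sufficiency of the grid values.

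\item \emph{Asymptotic equivalence of discretely observed diffusion processes and their Euler scheme: small variance case}, \cite{M}. Under (H1), and for the drift class of Section 3, Mariucci's Theorem 3.1 bounds the distance between the continuously observed diffusion and the scheme by
\begin{equation}\label{eq:old}
O\Big(\frac1{n\varepsilon}+(n^{-1}+\varepsilon)^{1/4}\Big).
\end{equation}
The proof passes through seven experiments. It uses two time changes, a comparison of the two clocks through their deterministic limits, and a kernel that extends a path from one stopping time to another. Discrete observation is treated separately (Theorem 3.2 and Corollary 3.4 there) by the Lamperti transform, assuming also (H2) and that $f/\sigma$ is uniformly Lipschitz.
\end{itemize}

In \cite{GL,M} the Lamperti transform thus serves to compare the diffusion with its own sample. What we add is the second transformation in \eqref{eq:idea}, which lets the same argument reach the Euler scheme. Its inverse is Euler's method for the equation $z'=\sigma(z)$, and the use of this equation to solve scalar stochastic equations is due to Doss \cite{Doss} and Sussmann \cite{Suss}. A different approach, by expansions of transition densities, is taken in \cite{KMW} for chains with smooth coefficients observed on a coarser grid.

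\section{Main results}

The parameter space $\F$ is any subset of
\[
\F_M=\big\{f:\R\to\R\ :\ |f(0)|\le M\text{ and $f$ is $M$-Lipschitz}\big\}.
\]
Under (H1), equation \eqref{eq:y} has a unique strong solution for each $f\in\F_M$. Let $\Paths=C([0,T],\R)$ and let $\pi:\Paths\to\R^n$ be the sampling map $\pi\omega=(\omega_{t_1},\dots,\omega_{t_n})$. All spaces carry their Borel $\sigma$-fields.\footnote{In \cite{M} the path is observed through the right-continuous canonical filtration at time $T$. This gives the same experiment: the augmented filtration of a Feller process is right-continuous, and the laws of $y$ on $[0,T+1]$ have the same null sets for all $f$, by Theorem \ref{thm:LS} and \eqref{eq:X}.} Writing $\Law_f$ for the law under the drift $f$, we consider the experiments
\begin{align*}
\Py&=\big(\Paths,\{\Law_f(y),\ f\in\F\}\big),\\
\Qy&=\big(\R^n,\{\Law_f(\pi y),\ f\in\F\}\big),\\
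\QZ&=\big(\R^n,\{\Law_f(Z_1,\dots,Z_n),\ f\in\F\}\big).
\end{align*}
Throughout, $C$ denotes a constant that depends only on $M,\sigma_0,\sigma_1,T,w$ and may change from line to line.

\begin{theorem}\label{thm:main}
Assume (H1) and $\F\subset\F_M$. For all $n\ge1$ and $\varepsilon\in(0,1)$,
\[
\Delta(\Py,\QZ)+\Delta(\Qy,\QZ)\le C\Big(\frac1{n\varepsilon}+\varepsilon\Big).
\]
In particular, the three experiments are asymptotically equivalent when $\varepsilon\to0$ and $n\varepsilon\to\infty$.
\end{theorem}

Since $\varepsilon\le(n^{-1}+\varepsilon)^{1/4}$, this contains Theorem 3.1 of \cite{M}, with the rate \eqref{eq:old}. One more term in the Taylor expansion gives the following complement.

\begin{theorem}\label{thm:fixed}
Assume (H1), (H2) and $\F\subset\F_M$. For all $n\ge1$ and $\varepsilon\in(0,1)$,
\[
\Delta(\Py,\QZ)+\Delta(\Qy,\QZ)\le C\Big(\frac1{n\varepsilon}+\frac1{\sqrt n}\Big).
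\]
In particular, if $n\varepsilon\to\infty$, with $\varepsilon$ fixed or not, the three experiments are asymptotically equivalent and $(y_{t_1},\dots,y_{t_n})$ is asymptotically sufficient for $\Py$.
\end{theorem}

\subsection{Discussion}

The equivalence mappings in Theorem \ref{thm:main} are explicit. From the diffusion, one computes
\[
\hat Z_0=w,\qquad \hat Z_{i+1}=\hat Z_i+\sigma(\hat Z_i)\int_{y_{t_i}}^{y_{t_{i+1}}}\frac{du}{\sigma(u)},
\]
whose law is close in total variation to that of $Z$. Only the grid values of $y$ are used, which is why discrete observation needs no separate argument and no extra hypothesis. From the scheme, one computes $U$ by \eqref{eq:idea}, joins its values by Brownian bridges and inverts the Lamperti transform.

Theorem \ref{thm:fixed} has the rate of \cite{MN}. It gives the sufficiency and equivalence statements of Theorem 3.2 and Corollary 3.4 of \cite{M} whenever $n\varepsilon\to\infty$, without the Lipschitz condition on $f/\sigma$. We make no claim of equivalence when $n\varepsilon$ stays bounded, nor in the regime $T\to\infty$ of \cite{GL}.

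Avoiding stopping times also removes a delicate point. In the arXiv version of \cite{M}, the proof of Proposition 4.11 adapts a computation made for $\varepsilon=1$, and the displayed bound lacks the factor $1/\varepsilon$ that Girsanov's formula produces (compare Lemma \ref{lem:TV} below). With this factor, the estimate $O(n^{-1}+\varepsilon)$ on the two clocks does not appear to suffice. Our proof uses no result of \cite{M} and confirms her Theorem 3.1 as stated.

\section{Proofs}

The proof of Theorem \ref{thm:main} involves, besides $y$ and $Z$, the transforms $X$ and $U$ of \eqref{eq:idea} and an interpolation $\bar X$ of $U$. The plan is:
\begin{itemize}
\item Observing $y$ is equivalent to observing $X$, and $X$ is close to any Gaussian autoregression with nearly the same drift (Step 1).
\item Observing $Z$ is equivalent to observing the autoregression $U$ (Step 2).
\item The drifts of $X$ and $U$ differ by $O(h+\varepsilon^2)$ (Step 3).
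\end{itemize}

By (H1), $\sigma$ has constant sign. Changing the signs of $\sigma$, $W$ and the $\xi_i$ does not affect the experiments, so we assume $\sigma_0\le\sigma\le\sigma_1$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. For $x\in\R^n$ we set $x_0=0$.

\subsection{Changes of drift under additive noise}

We use Girsanov's formula in the following form. Call \emph{drift functional} a measurable map $\alpha:[0,T]\times\Paths\to\R$ such that $\alpha_t(\omega)$ depends only on $(\omega_s)_{s\le t}$ and $\int_0^T\alpha_t(\omega)^2dt<\infty$ for every $\omega\in\Paths$.

\begin{theorem}[{\cite[Theorem 7.7]{LS}}]\label{thm:LS}
Let $\alpha$ be a drift functional and let the adapted process $X$ satisfy $dX_t=\alpha_t(X)dt+\varepsilon dW_t$, $X_0=0$. Then the law of $X$ on $\Paths$ is equivalent to that of $\varepsilon W$, with density
\[
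\exp\Big(\frac1{\varepsilon^2}\int_0^T\alpha_t(\omega)\,d\omega_t-\frac1{2\varepsilon^2}\int_0^T\alpha_t(\omega)^2dt\Big).
\]
\end{theorem}

The next bound is a standard consequence.

\begin{lemma}\label{lem:TV}
If $X$ and $\bar X$ are two such processes, with drift functionals $\alpha$ and $\bar\alpha$, then
\[
\|\Law(X)-\Law(\bar X)\|_{TV}^2\le\frac1{4\varepsilon^2}\,\E\int_0^T\big(\alpha_t(X)-\bar\alpha_t(X)\big)^2dt.
\]
\end{lemma}

\begin{proof}
Put $\gamma_t=\alpha_t(X)-\bar\alpha_t(X)$. We may assume $\E\int_0^T\gamma_t^2dt<\infty$. Dividing the two densities gives
\[
\log\frac{d\Law(X)}{d\Law(\bar X)}(X)=\frac1\varepsilon\int_0^T\gamma_t\,dW_t+\frac1{2\varepsilon^2}\int_0^T\gamma_t^2\,dt.
\]
The stochastic integral is centred, so the Kullback--Leibler divergence equals $(2\varepsilon^2)^{-1}\E\int_0^T\gamma_t^2dt$. Apply Pinsker's inequality $\|P-Q\|_{TV}^2\le\frac12\mathrm{KL}(P\,|\,Q)$.
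\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{Step 1.} We first transform the diffusion. Set
\[
F(z)=\int_w^z\frac{du}{\sigma(u)},\qquad g=\frac f\sigma,\qquad b=g-\frac{\varepsilon^2}2\sigma',
\]
with $\sigma'=0$ on the null set where $\sigma$ is not differentiable, so that $|\sigma'|\le M$. The function $F$ is a homeomorphism of $\R$ that does not depend on $f$. Its inverse is $\sigma_1$-Lipschitz, and $F'=1/\sigma$ is $M/\sigma_0^2$-Lipschitz. It\^o's formula holds for $C^1$ functions with Lipschitz derivative, by the It\^o--Tanaka and occupation times formulas \cite[Chapter VI, (1.5) and (1.6)]{RY}. Hence $X_t=F(y_t)$ satisfies
\begin{equation}\label{eq:X}
X_t=\int_0^tb(y_s)\,ds+\varepsilon W_t.
\end{equation}

Since $|f(z)|\le M(1+|z|)$, Gronwall's lemma gives
\[
\sup_{t\le T}|y_t|\le e^{MT}\Big(|w|+MT+\sup_{t\le T}\Big|\int_0^t\sigma(y_s)\,dW_s\Big|\Big).
\]
As $\sigma$ is bounded, the right side has $L^{12}$ norm at most $C$, by the Burkholder--Davis--Gundy inequality. Using $|b(z)|\le C(1+|z|)$ and \eqref{eq:X}, we get, for $1\le p\le12$ and $|t-s|\le h$,
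\begin{equation}\label{eq:mom}
\|y_t\|_p+\|b(y_t)\|_p\le C,\qquad \|X_t-X_s\|_p\le Cr,\qquad\text{where } r=h+\varepsilon\sqrt h.
\end{equation}

Now let $c_0,\dots,c_{n-1}:\R^n\to\R$ be Borel functions, which may depend on $f$, such that $c_i(x)$ depends only on $x_1,\dots,x_i$. Let $\QU$ be the experiment of observing $U=(U_1,\dots,U_n)$, where
\begin{equation}\label{eq:U}
U_0=0,\qquad U_{i+1}=U_i+hc_i(U)+\varepsilon\sqrt h\,\xi_{i+1}.
\end{equation}

\begin{prop}\label{prop:freeze}
Suppose that $\|b(y_t)-c_i(\pi X)\|_2\le\eta$ for all $f\in\F$, $0\le i<n$ and $t\in[t_i,t_{i+1}]$. Then $\Delta(\Py,\QU)$ and $\Delta(\Qy,\QU)$ are at most $\sqrt T\eta/(2\varepsilon)$.
\end{prop}

\begin{proof}
Define $\bar X$, one interval after another, by $\bar X_0=0$ and
\[
\bar X_t=\bar X_{t_i}+(t-t_i)\,c_i(\pi\bar X)+\varepsilon(W_t-W_{t_i}),\qquad t\in[t_i,t_{i+1}].
\]
Then $\pi\bar X$ has the law of $U$. Moreover $\bar X$ is the piecewise linear interpolation of its grid values plus $\varepsilon B$, where $B$ is $W$ minus its own piecewise linear interpolation. The process $B$, a string of Brownian bridges, does not involve $f$ and is independent of $\pi W$, hence of $\pi\bar X$. So interpolating $U$ and adding an independent copy of $\varepsilon B$ reproduces the law of $\bar X$. Thus observing $\bar X$ and observing $\pi\bar X$ are both equivalent to $\QU$.

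The drifts of $X$ and $\bar X$ are given by $\alpha_t(\omega)=b(F^{-1}(\omega_t))$ and $\bar\alpha_t(\omega)=c_i(\pi\omega)$ for $t\in[t_i,t_{i+1})$. For each $\omega$ they are bounded in $t$, so Lemma \ref{lem:TV} applies:
\[
\|\Law_f(\pi X)-\Law_f(\pi\bar X)\|_{TV}\le\|\Law_f(X)-\Law_f(\bar X)\|_{TV}\le\frac{\sqrt T\,\eta}{2\varepsilon}.
\]
Finally, since $F$ is invertible, observing $X$ is equivalent to $\Py$ and observing $\pi X$ is equivalent to $\Qy$.
\end{proof}

\noindent\textbf{Step 2.} We now transform the Euler scheme. For $x\in\R^n$ define
\[
z_0=w,\qquad z_{i+1}=z_i+\sigma(z_i)(x_{i+1}-x_i),
\]
and write $\Phi_i(x)=z_i$ and $\Phi=(\Phi_1,\dots,\Phi_n)$. The map $\Phi$ does not depend on $f$, and it is a homeomorphism of $\R^n$, with inverse $x_i=\sum_{j<i}(z_{j+1}-z_j)/\sigma(z_j)$. By \eqref{eq:Z}, the vector $U=\Phi^{-1}(Z)$ satisfies
\[
U_{i+1}-U_i=\frac{Z_{i+1}-Z_i}{\sigma(Z_i)}=h\,g(\Phi_i(U))+\varepsilon\sqrt h\,\xi_{i+1}.
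\]
As $\Phi_i(x)$ depends only on $x_1,\dots,x_i$, this is \eqref{eq:U} with $c_i=g\circ\Phi_i$. For this choice of the $c_i$ we therefore have
\begin{equation}\label{eq:ZU}
\Delta(\QZ,\QU)=0.
\end{equation}
The next lemma says that $\Phi$ nearly inverts $F$.

\begin{lemma}\label{lem:taylor}
For all $x\in\R^n$ and $0\le i\le n$,
\[
|F(\Phi_i(x))-x_i|\le C\sum_{j=0}^{n-1}(x_{j+1}-x_j)^2.
\]
\end{lemma}

\begin{proof}
Since $F'=1/\sigma$ is Lipschitz and $\sigma$ is bounded, Taylor's formula gives $|F(z+\sigma(z)u)-F(z)-u|\le Cu^2$ for all $z,u\in\R$. Take $z=z_j$ and $u=x_{j+1}-x_j$, sum over $j<i$, and use $F(z_0)=0=x_0$.
\end{proof}

\noindent\textbf{Step 3.} It remains to compare the drifts. Let $\hat Z_i=\Phi_i(\pi X)$ and $t\in[t_i,t_{i+1}]$. By Lemma \ref{lem:taylor},
\[
|y_t-\hat Z_i|\le\sigma_1|X_t-F(\hat Z_i)|\le\sigma_1|X_t-X_{t_i}|+C\sum_{j=0}^{n-1}(X_{t_{j+1}}-X_{t_j})^2.
\]
Take $L^4$ norms and use \eqref{eq:mom} with $p=8$. Since $r\le2(h+\varepsilon^2)$ and $nr^2\le2T(h+\varepsilon^2)$,
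\[
\|y_t-\hat Z_i\|_4\le C(r+nr^2)\le C(h+\varepsilon^2).
\]
Next, for all $z,v\in\R$,
\begin{equation}\label{eq:g}
|g(z)-g(v)|\le|f(z)|\,\Big|\frac1{\sigma(z)}-\frac1{\sigma(v)}\Big|+\frac{|f(z)-f(v)|}{\sigma(v)}\le C(1+|z|)\,|z-v|.
\end{equation}
As $|b-g|\le M\varepsilon^2/2$, the Cauchy--Schwarz inequality and \eqref{eq:mom} yield
\[
\|b(y_t)-g(\hat Z_i)\|_2\le\frac{M\varepsilon^2}2+C\big(1+\|y_t\|_4\big)\|y_t-\hat Z_i\|_4\le C(h+\varepsilon^2).
\]
Since $g(\hat Z_i)=c_i(\pi X)$, Proposition \ref{prop:freeze} applies with $\eta=C(h+\varepsilon^2)$. Together with \eqref{eq:ZU}, it bounds both distances in the theorem by $C(h/\varepsilon+\varepsilon)$. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

We use Proposition \ref{prop:freeze} again, after building the It\^o correction into the transformation of the scheme.

\medskip
\noindent\textbf{Step 1.} For $x\in\R^n$ define $\Psi_i(x)=z_i$ by
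\[
z_0=w,\qquad z_{i+1}=z_i+\sigma(z_i)u_i,\qquad u_i=x_{i+1}-x_i+\tfrac12\varepsilon^2h\,\sigma'(z_i).
\]
Solving for $x_{i+1}-x_i$ shows that $\Psi=(\Psi_1,\dots,\Psi_n)$ is a homeomorphism of $\R^n$, and that $U=\Psi^{-1}(Z)$ satisfies \eqref{eq:U} with $c_i=b\circ\Psi_i$. As $\Psi$ does not depend on $f$, \eqref{eq:ZU} holds for this choice too.

Under (H1) and (H2), $F''=-\sigma'/\sigma^2$ is Lipschitz. Taylor's formula gives
\[
F(z_{j+1})-F(z_j)=u_j-\tfrac12\sigma'(z_j)u_j^2+\rho_j,\qquad|\rho_j|\le C|u_j|^3,
\]
and summing over $j<i$ we obtain
\begin{equation}\label{eq:second}
F(z_i)-x_i=-\frac12\sum_{j<i}\sigma'(z_j)(u_j^2-\varepsilon^2h)+\sum_{j<i}\rho_j.
\end{equation}

\noindent\textbf{Step 2.} Take $x=\pi X$ and put $D_j=W_{t_{j+1}}-W_{t_j}$. By \eqref{eq:X} and \eqref{eq:mom}, $\|u_j-\varepsilon D_j\|_{12}\le Ch$ and $\|u_j\|_{12}+\|\varepsilon D_j\|_{12}\le Cr$. Hence
\[
\|u_j^2-\varepsilon^2D_j^2\|_4\le Chr,\qquad\|\rho_j\|_4\le Cr^3.
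\]
Since $z_j$ is $\A_{t_j}$-measurable, the variables $m_j=\sigma'(z_j)(D_j^2-h)$ are martingale differences, and $\|m_j\|_4\le Ch$. By Burkholder's inequality,
\[
\Big\|\sum_{j<i}m_j\Big\|_4\le C\Big(\sum_{j<i}\|m_j\|_4^2\Big)^{1/2}\le C\sqrt h.
\]
Inserting these bounds in \eqref{eq:second}, and using $nh=T$ and $nr^2\le C$, we find
\[
\|F(z_i)-X_{t_i}\|_4\le C\big(\varepsilon^2\sqrt h+nhr+nr^3\big)\le Cr.
\]
By \eqref{eq:mom} it follows that $\|y_t-z_i\|_4\le\sigma_1\|X_t-F(z_i)\|_4\le Cr$ for $t\in[t_i,t_{i+1}]$. Under (H2), the bound $C(1+|z|)|z-v|$ of \eqref{eq:g} also holds for $|b(z)-b(v)|$, so the Cauchy--Schwarz inequality gives $\|b(y_t)-b(z_i)\|_2\le Cr$. Proposition \ref{prop:freeze} with $\eta=Cr$, together with \eqref{eq:ZU}, bounds both distances by $C(h/\varepsilon+\sqrt h)$. The triangle inequality gives a bound of the same order for $\Delta(\Py,\Qy)$, which proves the asymptotic sufficiency. \qed

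\appendix
\section{Background on Le Cam's theory}

Let $\mathscr E_k=(\mathscr X_k,\{P_{k,f},\ f\in\F\})$, $k=1,2$, be dominated experiments on Polish spaces, as all the experiments above are. The \emph{deficiency} of $\mathscr E_1$ with respect to $\mathscr E_2$ is
\[
\delta(\mathscr E_1,\mathscr E_2)=\inf_K\sup_{f\in\F}\|KP_{1,f}-P_{2,f}\|_{TV},
\]
where $K$ ranges over the Markov kernels from $\mathscr X_1$ to $\mathscr X_2$. The Le Cam distance is the pseudometric
\[
\Delta(\mathscr E_1,\mathscr E_2)=\max\{\delta(\mathscr E_1,\mathscr E_2),\delta(\mathscr E_2,\mathscr E_1)\};
\]
see \cite{LC,LCY,N96}. Experiments are \emph{equivalent} if $\Delta=0$, and sequences of experiments are \emph{asymptotically equivalent} if $\Delta\to0$. A statistic is \emph{asymptotically sufficient} if observing it is asymptotically equivalent to the full experiment.

We have used two immediate consequences of the definition. First, $\Delta=0$ when each family of laws is the image of the other under a kernel not depending on $f$, for instance a homeomorphism. Second, $\Delta\le\sup_f\|P_{1,f}-P_{2,f}\|_{TV}$ when the sample spaces coincide.

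\begin{thebibliography}{99}

\bibitem{BL} L. D. Brown and M. G. Low. Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24 (1996), 2384--2398.

\bibitem{DR} A. Dalalyan and M. Rei\ss. Asymptotic statistical equivalence for scalar ergodic diffusions. \emph{Probab. Theory Related Fields} 134 (2006), 248--282.

\bibitem{Doss} H. Doss. Liens entre \'equations diff\'erentielles stochastiques et ordinaires. \emph{Ann. Inst. H. Poincar\'e Sect. B} 13 (1977), 99--125.

\bibitem{FW} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. 3rd ed., Springer, 2012.

\bibitem{G90} V. Genon-Catalot. Maximum contrast estimation for diffusion processes from discrete observations. \emph{Statistics} 21 (1990), 99--116.

\bibitem{GL} V. Genon-Catalot and C. Lar\'edo. Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments. \emph{Ann. Statist.} 42 (2014), 1145--1165.

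\bibitem{KMW} V. Konakov, E. Mammen and J. Woerner. Statistical convergence of Markov experiments to diffusion limits. \emph{Bernoulli} 20 (2014), 623--644.

\bibitem{LC} L. Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.

\bibitem{LCY} L. Le Cam and G. L. Yang. \emph{Asymptotics in Statistics: Some Basic Concepts}. 2nd ed., Springer, 2000.

\bibitem{LS} R. S. Liptser and A. N. Shiryaev. \emph{Statistics of Random Processes I: General Theory}. 2nd ed., Springer, 2001.

\bibitem{M} E. Mariucci. Asymptotic equivalence of discretely observed diffusion processes and their Euler scheme: small variance case. arXiv:1411.3684 (2014).

\bibitem{MN} G. Milstein and M. Nussbaum. Diffusion approximation for nonparametric autoregression. \emph{Probab. Theory Related Fields} 112 (1998), 535--543.

\bibitem{N96} M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24 (1996), 2399--2430.

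\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}. 3rd ed., Springer, 1999.

\bibitem{SU} M. S\o rensen and M. Uchida. Small-diffusion asymptotics for discretely sampled stochastic differential equations. \emph{Bernoulli} 9 (2003), 1051--1069.

\bibitem{Suss} H. J. Sussmann. On the gap between deterministic and stochastic ordinary differential equations. \emph{Ann. Probab.} 6 (1978), 19--41.

\end{thebibliography}
\end{document}
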